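\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{var}

\title{Sharp Efficiency Bounds for Adaptive Experiments\\ with Several Parameters of Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{armstrong} showed that adaptive and stratified experiments cannot improve on the best iid experiment for a scalar treatment effect. We determine how far this extends to vector and function valued parameters. For estimation, every adaptive design is dominated in local asymptotic minimax risk by a lottery over iid designs, and one lottery works for all differentiable parameters, all subconvex losses and all costs at once. This gives sharp bounds under budget constraints. If the budget restricts realized cost, the best iid design is optimal in every dimension. If it restricts expected cost, this remains true for convex losses and in dimensions one and two, but can fail from dimension three on. For joint tests, iid designs attain the maximin power if and only if a single allocation is optimal for every linear combination of the parameters. Without such an allocation, a two-wave design beats the Wald test at every local alternative in any given bounded set.
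\end{abstract}

\section{Introduction}

Experiments are rarely run to learn a single number. Many compare several treatments or record several outcomes, and report simultaneous confidence bands and joint tests. The designer has to divide the sample among these goals, and may use covariates and early outcomes to do so.

When there is only one goal, the limits of such designs are understood. \citet{hahn} gave the efficiency bound for the average treatment effect (ATE) under iid assignment. \citet{armstrong} proved that this bound, minimized over the propensity score, also applies to every design that uses covariates and past outcomes, including under budget constraints. His result concerns a scalar parameter, and his Section 7 leaves aside the problem of balancing several estimation goals. Is the best iid design still the right benchmark when the goals compete? Or can a design gain by letting the data decide which goal needs more observations?

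This paper answers both questions, in three parts.
\begin{enumerate}
\item For estimation, any sequence of designs is dominated by drawing a propensity score at random in advance and then assigning treatment iid (Theorem \ref{main}). The parameter may be infinite dimensional, the loss is any subconvex function, and the estimator is unrestricted. The design may choose the order of the units and may stop early. Under a constraint on realized cost, the bound is that of the best iid design (Corollary \ref{budget}). Armstrong's minimax bounds are the one dimensional case.
\item The random draw can be replaced by its mean when the loss is convex or the parameter has dimension at most two. This threshold is exact (Theorem \ref{convex}).
\item For joint tests, the iid benchmark holds if and only if all linear combinations of the parameter share an optimal allocation (Theorems \ref{wald} and \ref{maximin}). This condition already fails with two treatments and a control.
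\end{enumerate}

Armstrong's proof finds a submodel in which no design yields more information than the best iid design. Our testing result shows that, with several parameters, there is usually no such submodel. We therefore let the information be random and depend on the local parameter. Under a Gaussian prior, the posterior covariance depends on the design only through the realized allocation of units to treatments. Allocations form a compact set, so their distribution has a limit point as the prior spreads over the tangent space. This limit is the dominating lottery.

We build on the likelihood expansion and the data augmentation device of \citet{armstrong}. The use of Gaussian priors to rule out gains from sequential sampling in exactly Gaussian models goes back to \citet{steinwald} and \citet{wolfowitz}; see also \citet{kiefer} and \citet{ww}. The dimension threshold rests on the (B) theorem of \citet{cfm}. Related coverage criteria for designs are studied by \citet{liski}, and a threshold at dimension two for scalar changes in the noise level appears in \citet{loyka}.

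The closest recent work is \citet{li}. For designs with assignment probabilities bounded away from zero, they bound the covariance matrix of a locally unbiased estimator by the iid bound at the average propensity score, and derive the allocation that minimizes its trace. Our minimax bounds need neither unbiasedness nor positivity, and cover losses that are not functions of the covariance matrix. For these losses an average propensity score need not give a valid bound. \citet{bai} and \citet{rafi} derive bounds for given classes of stratified designs, while \citet{shen} and \citet{zhang} do so for adaptive designs that satisfy stability conditions. \citet{hirano} and \citet{adusumilli} develop limit experiments for sequential designs. On gains from adaptation, \citet{ham} evaluate local power formulas numerically and find that adaptive sampling can improve a randomization test, and \citet{iqw} prove large deviation gains for selecting the best of three or more arms. We know of no earlier necessary and sufficient condition for iid designs to be optimal for joint tests.

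Section \ref{informal} illustrates the results. Section \ref{setup} gives the setup and the main theorem. Section \ref{constraints} treats budget constraints and Section \ref{tests} treats tests. Section \ref{attain} shows that the estimation bounds are sharp, and Section \ref{practice} discusses implications and limitations. The appendix contains the proofs.

\section{Informal Description in a Three-Arm Experiment}\label{informal}

Suppose there is a control arm $0$, treatment arms $1$ and $2$, and no covariates. All outcomes have variance one, and $\tau$ is the pair of ATEs. With assignment probabilities $p=(p_0,p_1,p_2)$, the differences in means have asymptotic covariance
\[
V_p=\begin{pmatrix}1/p_0+1/p_1&1/p_0\\ 1/p_0&1/p_0+1/p_2\end{pmatrix}.
\]
The scalar theory gives the variance bound $4$ for each ATE. Reaching it for one ATE requires dropping the other treatment, so this says little about joint accuracy.

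Suppose we want both estimates to lie within $u/\sqrt n$ of the truth. Our results show that the largest probability of this event that any design and estimator can guarantee is asymptotically
\[
\sup_p\ \Pr\{N(0,V_p)\in[-u,u]^2\}.
\]
Early outcomes indicate where $\tau$ is, but the difficulty of estimating $\tau$ does not depend on where it is.

Testing $\tau=0$ is different. Suppose that, shortly before the end of the experiment, the estimate lies near the boundary of the acceptance region. The decision now hinges on one linear combination of the ATEs, given by the normal to the boundary. It pays to shift the remaining units toward the Neyman allocation for that combination. The shift loses information in other directions and affects the size of the test. We show that a small deformation of the acceptance region offsets both effects, leaving a power gain in every direction.

\section{Setup and Main Results}\label{setup}

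\subsection{Sampling and Designs}

Units $i=1,\dots,n$ have covariates $X_i$ and potential outcomes $Y_i(w)$, for $w$ in a finite set $\cW$. These take values in standard Borel spaces and are iid across units. The researcher sees $X^{(n)}=(X_1,\dots,X_n)$ and an independent randomization device $U$.

A \emph{design} has $n$ steps. At step $t$ it selects a unit $i_t$ not selected before and an assignment $W_{n,i_t}\in\cW\cup\{-1\}$. Both are measurable functions of $X^{(n)}$, $U$ and the outcomes seen so far. The outcome $Y_{i_t}(W_{n,i_t})$ is then observed. The label $-1\notin\cW$ means that no outcome is collected, so stopping early amounts to giving this label to all remaining units. The designs in \citet{armstrong} are those with $i_t=t$. Estimators and tests are measurable functions of all the data, including $U$.

Fix a population $P$, with expectation $E$. An \emph{allocation} is a measurable function $p(x,w)\ge0$ with $\sum_{w\in\cW}p(x,w)\le1$, defined up to null sets. The \emph{iid design} $p$ gives unit $i$ treatment $w$ with probability $p(X_i,w)$, independently across units. For integrable $r(x,w)$, write
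\[
p[r]=\sum_{w\in\cW}E\,p(X,w)r(X,w),\qquad
\pi_n[r]=\frac1n\sum_{i=1}^n\sum_{w\in\cW}\ind\{W_{n,i}=w\}r(X_i,w).
\]
Give the set $\cP$ of allocations the weakest topology that makes every map $p\mapsto p[r]$ continuous. It is convex, and it is compact and metrizable by the Banach--Alaoglu theorem and the separability of $L^1$. A \emph{lottery} is a Borel probability measure on $\cP$.

\subsection{Submodels, Parameters and Losses}

A \emph{score} is a collection $h=(h_X,\{h_w\}_{w\in\cW})$ of square integrable functions $h_X(X)$ and $h_w(X,Y(w))$ with $Eh_X=0$ and $E[h_w\mid X]=0$. Scores form a separable Hilbert space $\bar H$ with $\|h\|^2=Eh_X^2+\sum_wEh_w^2$.

\begin{assumption}\label{qmd}
$H$ is a closed subspace of $\bar H$. For each $h\in H$ there is a one dimensional submodel, equal to $P$ at parameter value zero, in which the density of $X$ and the conditional densities of $Y(w)$ given $X$ are differentiable in quadratic mean (qmd) at zero, with scores $h_X$ and $h_w$.
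\end{assumption}

For conditional densities, qmd is understood with $X$ distributed as under $P$. The nonparametric model has $H=\bar H$, and smaller spaces describe parametric or semiparametric restrictions. We write $P_{n,h}$ and $E_{n,h}$ for the submodel with score $h$ at parameter value $n^{-1/2}$, and take $P_{n,0}=P$. The information in this submodel under the iid design $p$ is
\[
Q_p(h)=Eh_X^2+\sum_wE\,p(X,w)h_w^2\ \le\ \|h\|^2.
\]

The parameter $\tau$ takes values in $\R^d$, where $d\in\{1,2,\dots,\infty\}$ and $\R^\infty$ has the product topology. It is \emph{differentiable} if
\[
\sqrt n\{\tau(P_{n,h})-\tau(P)\}\to\dot\tau(h)\quad\text{for all }h\in H,
\]
where each coordinate of $\dot\tau$ is a continuous linear functional. A loss $L:\R^d\to[0,\infty]$ is \emph{subconvex} if every set $\{L\le u\}$ is closed, convex and symmetric about zero.

For a vector $a$ with finitely many nonzero entries, the usual variance bound for $a'\tau$ under the iid design $p$ is
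\begin{equation}\label{vp}
v_p(a)=\sup_{h\in H}\{2a'\dot\tau(h)-Q_p(h)\}.
\end{equation}
If this is finite for all $a$, let $G_p$ be centered Gaussian in $\R^d$ with $\var(a'G_p)=v_p(a)$. The iid risk bound is then
\[
\rho(p)=E\,L(G_p).
\]
To cover all allocations, define $G_{p,\eps}$ in the same way with $Q_p(h)+\eps\|h\|^2$ in place of $Q_p(h)$, and set $\rho(p)=\lim_{\eps\downarrow0}E\,L(G_{p,\eps})$. By Lemma \ref{loss}, this is an increasing limit, and it equals $E\,L(G_p)$ when $v_p$ is finite.

\subsection{Likelihood Expansion and Reduction to iid Designs}

We first extend Theorem 3.1 of \citet{armstrong} to designs that choose the order of the units. Let $\sigma_h^2(x,w)=E[h_w^2\mid X=x]$ and
\[
S_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\Big[h_X(X_i)+\sum_w\ind\{W_{n,i}=w\}h_w(X_i,Y_i(w))\Big].
\]

\begin{lemma}\label{expansion}
Let Assumption \ref{qmd} hold. For any sequence of designs and any $h\in H$, the law of the data under $P_{n,h}$ is contiguous to its law under $P$. Moreover $S_n(h)=O_P(1)$, and the log likelihood ratio equals
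\[
S_n(h)-\tfrac12\big(Eh_X^2+\pi_n[\sigma_h^2]\big)+o_P(1).
\]
\end{lemma}

The quadratic term can remain random and be correlated with $S_n(h)$, so local asymptotic normality can fail. Our main result does not need it.

\begin{theorem}\label{main}
Let Assumption \ref{qmd} hold, and let $H_0$ be the set of finite rational linear combinations of an orthonormal basis of $H$. For any sequence of designs and any infinite set $\cN$ of sample sizes, there is a lottery $M$ with the following properties.
\begin{itemize}
\item[(i)] For every differentiable parameter $\tau$ of any dimension, every subconvex loss $L$ and every sequence of estimators $\hat\tau_n$,
\[
\sup_{h\in H_0}\limsup_{n\in\cN}E_{n,h}L\big(\sqrt n\{\hat\tau_n-\tau(P_{n,h})\}\big)\ \ge\ \int\rho(p)\,dM(p).
\]
The function $\rho$ is lower semicontinuous on $\cP$.
\item[(ii)] For every integrable $r\ge0$, we have $\sup_{h\in H_0}\limsup_{n\in\cN}E_{n,h}\pi_n[r]\ge\int p[r]\,dM(p)$.
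\item[(iii)] If $r$ is integrable and $\pi_n[r]\le c+o_P(1)$, then $p[r]\le c$ for $M$-almost every $p$.
\end{itemize}
\end{theorem}

\begin{remark}
The lottery does not depend on $\tau$, $L$, $\hat\tau_n$ or $r$. It therefore serves every user of the data at once, including users whose questions were not anticipated when the experiment was run.
\end{remark}

\section{Efficiency Bounds under Budget Constraints}\label{constraints}

\subsection{Setup and Results}

Let $r$ now be a finite vector of integrable cost functions and $c$ a vector of budgets. Suppose that $\cP_0=\{p\in\cP:p[r]\le c\}$ is nonempty. A sequence of designs is \emph{feasible} if
\[
\pi_n[r]\le c+o_P(1).
\]
This is the constraint in \citet{armstrong}. When $r\ge0$, the sequence is \emph{feasible in expectation} if $\limsup_nE_{n,h}\pi_n[r]\le c$ for every $h\in H$. The second notion credits a design for the money it saves when it stops early. The local asymptotic minimax risk of a design and estimator is
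\[
\mathcal R=\sup_{A\subset H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in A}E_{n,h}L\big(\sqrt n\{\hat\tau_n-\tau(P_{n,h})\}\big).
\]

\begin{corollary}\label{budget}
Let Assumption \ref{qmd} hold, let $\tau$ be differentiable and let $L$ be subconvex.
\begin{itemize}
\item[(i)] For any feasible designs and any estimators, $\mathcal R\ge\min_{p\in\cP_0}\rho(p)$.
\item[(ii)] For any designs that are feasible in expectation and any estimators,
\[
\mathcal R\ge\min\Big\{\int\rho\,dM:\ M\text{ a lottery with }\int p[r]\,dM(p)\le c\Big\}.
\]
\end{itemize}
\end{corollary}

The next theorem says when lotteries can be dispensed with. The \emph{mean} of a lottery $M$ is the allocation $\bar p$ with $\bar p[f]=\int p[f]\,dM(p)$ for all integrable $f$.

\begin{theorem}\label{convex}
Consider the setting of Corollary \ref{budget}.
\begin{itemize}
\item[(i)] If $L$ is convex, or if $d\le2$, then $\rho$ is convex on $\cP$. Hence Theorem \ref{main}(i) holds with $\rho(\bar p)$ on the right side, and $\mathcal R\ge\min_{\cP_0}\rho$ for all designs that are feasible in expectation.
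\item[(ii)] For every finite $d\ge3$, there are a model, a bounded subconvex loss, a design that is feasible in expectation and an estimator for which $\mathcal R<\min_{\cP_0}\rho$.
\end{itemize}
\end{theorem}

\subsection{Applications}

\subsubsection{A scalar parameter}

Let $H$ be spanned by the least favorable score $s$ in \citet{armstrong}, and let $v^*$ be his optimized variance. His conditions give $\dot\tau(s)=v^*$ and $Q_p(s)\le v^*$ for all $p\in\cP_0$. Thus $v_p(1)=(v^*)^2/Q_p(s)\ge v^*$, and Corollary \ref{budget}(i) yields his Corollaries 4.1 and 5.1. By Theorem \ref{convex}, these bounds also hold under optional stopping with a constraint on expected cost.

\subsubsection{Competing goals}

Suppose the data will be used for several scalar parameters, each with its own subconvex loss and its own iid bound $\rho_j$. By Theorems \ref{main} and \ref{convex}, each feasible sequence of designs has a single $\bar p\in\cP_0$ such that its worst case limiting risk for goal $j$ is at least $\rho_j(\bar p)$, for every $j$. Adaptive designs therefore cannot move beyond the frontier of risks traced out by iid designs.

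\subsubsection{Distribution functions and simultaneous bands}

Let $\tau_j=P(Y(1)\le y_j)-P(Y(0)\le y_j)$, where $y_1,y_2,\dots$ enumerate the rationals. With $L(z)=\sup_j|z_j|$, Corollary \ref{budget} bounds the uniform error in estimating the effect on the distribution function. With $L(z)=\ind\{\sup_j|z_j|>u\}$, it bounds the guaranteed coverage of any band of half width $u/\sqrt n$, over all designs.

\section{Efficiency Bounds for Joint Tests}\label{tests}

We now test the hypothesis $\tau=\tau(P)$ in the nonparametric model.

\begin{assumption}\label{testassump}
Assumption \ref{qmd} holds with $H=\bar H$. The parameter $\tau$ is differentiable, $d<\infty$, and $\dot\tau$ maps onto $\R^d$. The set $\cP_0$ contains an allocation $p_0$ that is bounded away from zero.
\end{assumption}

Write $\dot\tau(h)=E\psi_Xh_X+\sum_wE\psi_wh_w$, where each of the $d$ coordinates of $(\psi_X,\{\psi_w\})$ is a score. With $0/0=0$, formula (\ref{vp}) becomes
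\[
v_p(a)=E(a'\psi_X)^2+\sum_wE\frac{(a'\psi_w)^2}{p(X,w)}.
\]
If $v_p$ is finite, then $v_p(a)=a'V_pa$ with $V_p$ positive definite. The matrix $V_p$ is the covariance, under the iid design $p$, of the efficient influence function
\[
\psi^p=\psi_X+\sum_w\ind\{W=w\}\psi_w/p(X,w).
\]

Call $p^*\in\cP_0$ a \emph{common Neyman allocation} if $v_{p^*}(a)\le v_q(a)$ for all $a\in\R^d$ and all $q\in\cP_0$. One always exists when $d=1$, since $v_p(1)$ is lower semicontinuous in $p$. None exists in the example of Section \ref{informal}.

Let $g$ be a norm on $\R^d$ that is infinitely differentiable away from zero. Under the iid design $p$, the test that rejects when $g(n^{-1/2}\sum_i\psi_i^p)>1$ has limiting power
\[
B(\theta)=\Pr\{g(N(\theta,V_p))>1\},\qquad\theta=\dot\tau(h).
\]
The Wald test is the case in which $g(x)^2$ is proportional to $x'V_p^{-1}x$.

\begin{theorem}\label{wald}
Let Assumption \ref{testassump} hold, let $p\in\cP_0$ have finite $v_p$, and let $0<K<\infty$. Suppose $p$ is not a common Neyman allocation. Then there are a feasible two-wave design and a test whose limiting power under each $P_{n,h}$ is a function $\tilde B$ of $\theta=\dot\tau(h)$, with
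\[
\tilde B(0)=B(0),\qquad\tilde B(\theta)>B(\theta)\quad\text{for all }0<|\theta|\le K.
\]
For the Wald test the converse holds: if $p$ is a common Neyman allocation, no feasible design and test have these properties.
\end{theorem}

To compare with all iid designs and all tests, fix $\alpha\in(0,1)$ and any norm $|\cdot|_*$ on $\R^d$. Tests $\phi_n$ have \emph{level} $\alpha$ if $\limsup_nE_{n,h}\phi_n\le\alpha$ whenever $\dot\tau(h)=0$. Their \emph{guaranteed power} is
\[
\inf_{h:\,|\dot\tau(h)|_*\ge1}\ \liminf_{n\to\infty}E_{n,h}\phi_n.
\]
Let $\beta_{\rm all}$ be its supremum over feasible designs and level $\alpha$ tests. Let $\beta_{\rm iid}$ be the supremum when only iid designs $p\in\cP_0$ are allowed.

\begin{theorem}\label{maximin}
Let Assumption \ref{testassump} hold. If a common Neyman allocation exists, then $\beta_{\rm all}=\beta_{\rm iid}$ for every level and every norm. If none exists, then $\beta_{\rm all}>\beta_{\rm iid}$ for every level and every norm.
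\end{theorem}

\section{Attaining the Estimation Bounds}\label{attain}

The bounds in Corollary \ref{budget} cannot be raised. For vectors of means, the bound in part (i) can be reached without knowledge of $P$, by a pilot design of the kind proposed by \citet{hhk}.

\begin{theorem}\label{sharp}
In the setting of Corollary \ref{budget}, let $d<\infty$ and let $L$ be bounded and uniformly continuous. Suppose $\cP_0$ contains an allocation $p_0$ that is bounded away from zero.
\begin{itemize}
\item[(i)] For each bound in Corollary \ref{budget} and each $\eta>0$, some design satisfying the corresponding constraint and some estimator have limiting risk at most the bound plus $\eta$ under every $P_{n,h}$. They may depend on $P$, but not on $h$.
\item[(ii)] Suppose $H=\bar H$ and $\tau=\sum_wE\tilde Y(w)$, where $\tilde Y(w)$ is a known bounded function of $(X,Y(w))$. Suppose $r$ is bounded and nonnegative and $c>0$. Then there are a design and an estimator, not depending on $P$, such that for every $P$ the design is feasible and the limit superior of the risk is at most $\min_{\cP_0}\rho$ under every $P_{n,h}$.
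\end{itemize}
\end{theorem}

Any subconvex loss, including one on $\R^\infty$, is an increasing limit of bounded Lipschitz subconvex losses that involve finitely many coordinates (Lemma \ref{loss}). The bounds for these losses increase to the bound for $L$, because they are minima of increasing lower semicontinuous functions on a compact set. The bounds are thus sharp for every subconvex loss, in the usual sense of truncated risk.

\section{Implications and Limitations}\label{practice}

A researcher who has a fixed budget and plans to report estimates or bands of fixed width can solve the design problem within the class of iid designs. To first order, and in the minimax sense, past outcomes are useful only for learning which iid design is best. A researcher whose main goal is a joint test can usually do better than any iid design.

The testing results have narrower scope than the estimation results. They establish strict gains, but do not compute $\beta_{\rm all}$ or show that the gains are large. The comparison in Theorem \ref{maximin} is with iid designs and not with lotteries over them. The two-wave procedure is constructed at a given $P$, as the competing iid procedures may be. In the example of Section \ref{informal} it can be computed from differences in means once the variances are known, but we do not study estimated tuning constants. Finally, all results are first order, so they do not rank designs that share the same limiting risk.

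\appendix

\section{Proofs}

We use the theorem of \citet{anderson}: if $G$ is a finite dimensional centered Gaussian vector and $C$ is convex and symmetric, then $\Pr(G+tz\in C)$ is nonincreasing in $t\ge0$ for every $z$.

\begin{lemma}\label{loss}
Let $L$ be subconvex on $\R^d$, $d\le\infty$. There are bounded Lipschitz subconvex functions $L_m\uparrow L$, each depending on finitely many coordinates. For centered Gaussian $G$, we have $EL(G+z)\ge EL(G)$ for all $z$. Moreover $EL(G)$ is nondecreasing in the covariance of $G$, and is lower semicontinuous under entrywise convergence of the covariance.
\end{lemma}

\begin{proof}
Let $|z|_m=\max_{j\le\min(m,d)}|z_j|$ and
\[
L_m(z)=\min\Big\{m,\ \inf_y\max\big(L(y),\,m|z-y|_m\big)\Big\}.
\]
This is $m$-Lipschitz in $|\cdot|_m$, nondecreasing in $m$ and at most $L$. For $u\le m$, the set $\{L_m<u\}$ is the sum of the symmetric convex sets $\{L<u\}$ and $\{|\cdot|_m<u/m\}$, so $L_m$ is subconvex. If $L_m(z)<u$ for all $m$, there are $y_m\to z$ with $L(y_m)<u$, so $L(z)\le u$. Thus $L_m\uparrow L$. The other claims hold for $L_m$ by Anderson's theorem and weak convergence, and follow for $L$ by taking the supremum over $m$.
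\end{proof}

\subsection{Proof of Lemma \ref{expansion}}

The event that step $t$ selects unit $i$ and treatment $w$, and the preceding history on that event, are determined by $U$, $X^{(n)}$ and the potential outcomes of the other units. Given the history, the outcome at step $t$ therefore has the law of $Y(w)$ given $X=X_i$. This has three consequences.

First, the likelihood ratio is the product of the ratios for the covariates and the conditional ratios for the observed outcomes.

Second, the law of the data is unchanged if we take the potential outcomes to be independent given $X$. The law of $(X,\{Y(w)\})$ is then qmd, since its density is a product of qmd factors. Its $n$-fold products under $P_{n,h}$ are contiguous to those under $P$, by Theorem 7.2 of \citet{vdv} and Le Cam's first lemma. The data are a function of the full sample and $U$, so they inherit contiguity.

Third, fix $w$ and write $D_i=\ind\{W_{n,i}=w\}$ and $f_i=f(X_i,Y_i(w))$. Summed in the order of selection, $\sum_iD_i(f_i-E[f_i\mid X_i])$ is a martingale. Since each unit is selected once,
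\begin{equation}\label{mart}
E\Big(\sum_iD_i\{f_i-E[f_i\mid X_i]\}\Big)^2\le nEf^2.
\end{equation}
This gives $S_n(h)=O_P(1)$. By truncation, it also gives
\begin{equation}\label{lln}
\frac1n\sum_iD_i\{f_i-E[f_i\mid X_i]\}=o_P(1)\quad\text{for integrable }f.
\end{equation}

By Theorem 7.2 of \citet{vdv}, the covariates contribute $n^{-1/2}\sum_ih_X(X_i)-Eh_X^2/2+o_P(1)$ to the log likelihood ratio. For arm $w$, let $l_i$ be the conditional likelihood ratio of $Y_i(w)$, let $\xi_i=2(\sqrt{l_i}-1)$, and let $h_i=h_w(X_i,Y_i(w))$. The qmd condition gives $E(\sqrt n\xi_i-h_i)^2\to0$ and $nE(1-l_i)\to0$. Hence $E|n\xi_i^2-h_i^2|\to0$, $\max_i|\xi_i|=o_P(1)$ and $\sum_i\xi_i^2=O_P(1)$. A Taylor expansion yields
\[
\sum_iD_i\log l_i=\sum_iD_i\xi_i-\frac14\sum_iD_i\xi_i^2+o_P(1).
\]
By (\ref{mart}) applied to $\xi_i-h_i/\sqrt n$,
\[
\sum_iD_i(\xi_i-E[\xi_i\mid X_i])=n^{-1/2}\sum_iD_ih_i+o_P(1).
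\]
Next, $E[\xi_i\mid X_i]=-E[\xi_i^2\mid X_i]/4-(1-E[l_i\mid X_i])$, and the term in parentheses is nonnegative with mean $o(1/n)$. Therefore
\[
\sum_iD_iE[\xi_i\mid X_i]=-\frac1{4n}\sum_iD_i\sigma_h^2(X_i,w)+o_P(1).
\]
Finally, (\ref{lln}) gives $\sum_iD_i\xi_i^2=n^{-1}\sum_iD_i\sigma_h^2(X_i,w)+o_P(1)$. Combining these statements and summing over $w$ proves the lemma.

\subsection{Proof of Theorem \ref{main}}

Let $e_1,e_2,\dots$ be the orthonormal basis, padded with zeros if $H$ is finite dimensional. Let $H_k$ be the span of $e_1,\dots,e_k$.

\emph{Step 1: a random limiting allocation.}
Let $\mathcal D$ be a countable dense rational vector space in the $L^1$ space of functions $f(x,w)$, with norm $\|f\|_1=\sum_wE|f(X,w)|$. Each of the sequences $\pi_n[f]$, $f\in\mathcal D$, and $S_n(e_j)$, $j\ge1$, is tight under $P$. Pass to a subsequence of $\cN$ along which they converge jointly in law. Almost surely, the limit $\pi[f]$ is linear over the rationals and, by the law of large numbers, satisfies
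\[
\pi[f]\le E\max\{0,\max_wf(X,w)\}\quad\text{for all }f\in\mathcal D.
\]
It therefore extends to a bounded linear functional on $L^1$ that satisfies the same inequality, and is represented by a bounded function $p(x,w)$. The choice $f=-\ind\{x\in C,w=w_0\}$ shows that $p\ge0$, and $f=\ind\{x\in C\}$ shows that $\sum_wp\le1$. So $p$ is a random element of $\cP$. Since $E|\pi_n[f]-\pi_n[f']|\le\|f-f'\|_1$, the joint convergence of $\pi_n[f]$ to $p[f]$ extends to all integrable $f$.

\emph{Step 2: construction of $M$.}
Fix $k$. For $\theta\in\R^k$, put $h_\theta=\sum_{j\le k}\theta_je_j$. Define the vector $S_n$ and the symmetric matrices $I_n$ and $I(p)$ by
\[
\theta'S_n=S_n(h_\theta),\qquad
\theta'I_n\theta=E(h_\theta)_X^2+\pi_n[\sigma_{h_\theta}^2],\qquad
\theta'I(p)\theta=Q_p(h_\theta).
\]
By Step 1, $(S_n,I_n)$ converges in law to $(S,I(p))$ for some $S$. Let $\Lambda_\theta(s,I)=\exp(\theta's-\theta'I\theta/2)$. For rational $\theta$, Lemma \ref{expansion} and Le Cam's first lemma give $E\Lambda_\theta(S,I(p))=1$. Since $I(p)\le\Id$, it follows that $S$ has all exponential moments. Dominated convergence extends the identity to all $\theta$.

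Let $\Pi_k=N(0,k\,\Id)$ and $\bar\Lambda(s,I)=\int\Lambda_\theta(s,I)\,d\Pi_k(\theta)$. By Fubini's theorem,
\[
M_k(C)=E\big[\bar\Lambda(S,I(p))\ind\{p\in C\}\big]
\]
is a probability measure on $\cP$. Since $\cP$ is compact and metrizable, $M_k$ converges weakly along a subsequence to a lottery $M$. This construction does not involve any parameter, loss, estimator or cost.

\emph{Step 3: a bound for fixed $k$.}
Let $R$ be the left side in (i), and let $T_n=\sqrt n\{\hat\tau_n-\tau(P)\}$. Let $\chi(s,I)$ be continuous and compactly supported, with values in $[0,1]$. With $L_m$ from Lemma \ref{loss}, define
\[
F_n(\theta)=E\big[\chi(S_n,I_n)\Lambda_\theta(S_n,I_n)L_m(T_n-\dot\tau(h_\theta))\big].
\]
For rational $\theta$, the likelihood ratio of $P_{n,h_\theta}$ is $\Lambda_\theta(S_n,I_n)+o_P(1)$. The function $\chi\Lambda_\theta$ is bounded, $L_m\le L$ is bounded and Lipschitz, and $\tau$ is differentiable. So the risk under $P_{n,h_\theta}$ is at least $F_n(\theta)-o(1)$, and $\limsup_nF_n(\theta)\le R$. The functions $F_n$ are Lipschitz on bounded sets, uniformly in $n$, so this holds for every $\theta$. They are also bounded by $Ce^{C|\theta|}$ for a constant $C$. Fatou's lemma gives
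\[
\limsup_n\int F_n\,d\Pi_k\le R.
\]

The measure $\Lambda_\theta(s,I)\,d\Pi_k(\theta)$ is $\bar\Lambda(s,I)$ times a normal law with covariance $(I+\Id/k)^{-1}$. Let
\[
\gamma_m(I)=EL_m(\dot\tau(h_\xi)),\qquad\xi\sim N\big(0,(I+\Id/k)^{-1}\big).
\]
Whatever the value of $T_n$, Lemma \ref{loss} shows that the integral of $L_m(T_n-\dot\tau(h_\theta))$ against that normal law is at least $\gamma_m(I)$. Hence
\[
\int F_n\,d\Pi_k\ge E\big[\chi(S_n,I_n)\bar\Lambda(S_n,I_n)\gamma_m(I_n)\big].
\]
The integrand on the right is a bounded continuous function of $(S_n,I_n)$. Let $n\to\infty$, then $\chi\uparrow1$, then $m\to\infty$. We obtain
\begin{equation}\label{fixedk}
\int\rho_k\,dM_k\le R,\qquad\text{where }\rho_k(p)=\sup_m\gamma_m(I(p)).
\end{equation}
Since $I(p)$ is continuous in $p$, the function $\rho_k$ is lower semicontinuous.

\emph{Step 4: letting $k$ grow.}
We have $\rho_k(p)=EL(G)$ for a centered Gaussian $G$ with
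\begin{equation}\label{vark}
\var(a'G)=\sup_{h\in H_k}\{2a'\dot\tau(h)-Q_p(h)-\|h\|^2/k\}.
\end{equation}
By Lemma \ref{loss}, $\rho_k$ is nondecreasing in $k$ and $\rho_k(p)\le EL(G_{p,1/k})\le\rho(p)$. For $k\ge1/\eps$, the variance (\ref{vark}) is at least the same expression with $\eps$ in place of $1/k$. That expression converges to $\var(a'G_{p,\eps})$, because $\bigcup_kH_k$ is dense in $H$. So $\lim_k\rho_k(p)\ge EL(G_{p,\eps})$ for every $\eps$. Thus $\rho_k\uparrow\rho$, and $\rho$ is lower semicontinuous.

For each $j$, the portmanteau theorem and (\ref{fixedk}) give, along the subsequence defining $M$,
\[
\int\rho_j\,dM\le\liminf_k\int\rho_j\,dM_k\le\liminf_k\int\rho_k\,dM_k\le R.
\]
Letting $j\to\infty$ proves (i).

\emph{Step 5: costs.}
Repeat Step 3 with $\min(\pi_n[r],m)$ in place of $L_m(T_n-\dot\tau(h_\theta))$. This factor does not involve $\theta$, and $\pi_n[r]$ converges jointly with $(S_n,I_n)$. It follows that $\int p[r]\,dM_k$ is at most the left side in (ii). Since $p\mapsto p[r]$ is bounded and continuous, (ii) follows. Under the condition in (iii), the closed set $\{p:p[r]\le c\}$ has probability one under the law of $p$ in Step 1. It then has probability one under each $M_k$, and so under $M$.

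\subsection{Proof of Corollary \ref{budget}}

The minima exist by compactness and lower semicontinuity. Suppose $\mathcal R<\infty$, and let the finite sets $A_j$ increase to $H_0$. Choose $n_1<n_2<\cdots$ so that the maximal risk over $A_j$ at sample size $n_j$ is at most $\mathcal R+1/j$. Theorem \ref{main} with $\cN=\{n_j\}$ gives a lottery with $\int\rho\,dM\le\mathcal R$. For feasible designs, $M(\cP_0)=1$ by part (iii) of the theorem. For designs that are feasible in expectation, $\int p[r]\,dM\le c$ by part (ii).

\subsection{Proof of Theorem \ref{convex}}

We use the (B) theorem of \citet{cfm}: if $C\subset\R^k$ is convex and symmetric and $Z$ is standard normal, then $\Pr\{Z\in\operatorname{diag}(e^{t_1},\dots,e^{t_k})C\}$ is log-concave in $(t_1,\dots,t_k)$.

\begin{lemma}\label{precision}
Let $\ell$ be subconvex on $\R^k$. If $\ell$ is convex or $k\le2$, then $J\mapsto E\,\ell(N(0,J^{-1}))$ is convex on the positive definite matrices.
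\end{lemma}

\begin{proof}
Any two positive definite matrices become diagonal after a linear change of coordinates, which preserves the assumptions on $\ell$. It therefore suffices to prove convexity in $y$ for $J=\operatorname{diag}(y_1,\dots,y_k)$.

If $\ell$ is convex, then $E\,\ell(s_1Z_1,\dots,s_kZ_k)$ is convex in $s$ and even in each $s_i$. It is thus nondecreasing in each $s_i\ge0$. Since $s_i=y_i^{-1/2}$ is convex, the claim follows.

Now let $k\le2$. Since $\ell=\int_0^\infty(1-\ind\{\ell\le u\})\,du$, it suffices to show that
\[
F(y)=(2\pi)^{-k/2}\prod_iy_i^{1/2}\int_C\exp\Big(-\frac12\sum_iy_iz_i^2\Big)dz
\]
is concave for each symmetric convex set $C$. If $C$ has empty interior, $F=0$. Otherwise $F$ is smooth and positive. Let $b_i=\partial\log F/\partial\log y_i$, evaluated at $y$. The display shows that $b_i\le1/2$, and Lemma \ref{loss} shows that $b_i\ge0$. Since $k\le2$, we have $\sum_ib_i\le1$. By the (B) theorem, $\log F$ is concave in $(\log y_i)_i$. This and the weighted arithmetic--geometric mean inequality give, for every $\tilde y$,
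\[
F(\tilde y)\le F(y)\prod_i(\tilde y_i/y_i)^{b_i}
\le F(y)\Big\{1+\sum_ib_i(\tilde y_i/y_i-1)\Big\}
=F(y)+\nabla F(y)'(\tilde y-y).
\]
So $F$ is concave.
\end{proof}

For part (i), consider the Gaussian vector in (\ref{vark}). It is nondegenerate on the finite dimensional space $\dot\tau(H_k)$, whose dimension is at most $d$. Its precision on this space is the quadratic form
\[
z\mapsto\min\{Q_p(h)+\|h\|^2/k:\ h\in H_k,\ \dot\tau(h)=z\},
\]
which is concave in $p$ for each $z$. Expected loss is nonincreasing in the precision by Lemma \ref{loss}, and convex in it by Lemma \ref{precision}. Hence $\rho_k$ is convex, and so is $\rho=\sup_k\rho_k$. Since $\rho$ is also lower semicontinuous, Jensen's inequality gives $\rho(\bar p)\le\int\rho\,dM$. The remaining claims follow from Theorem \ref{main} and Corollary \ref{budget}(ii).

For part (ii), take one arm, no covariates and $Y\sim N(\tau,\Id)$ in $\R^d$. Let $r=1$, $c=1/2$ and $L(z)=\ind\{|z|>u\}$. Then $1-\min_{\cP_0}\rho=\Pr(\chi_d^2\le u^2/2)$. Consider the design that observes all units with probability $1/2$, and none otherwise. It is feasible in expectation. If the sample mean is reported whenever it is available, $1-\mathcal R\ge\Pr(\chi_d^2\le u^2)/2$. As $u\downarrow0$,
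\[
\frac{\Pr(\chi_d^2\le u^2)/2}{\Pr(\chi_d^2\le u^2/2)}\to2^{d/2-1},
\]
which exceeds one when $d\ge3$.

\subsection{Proof of Theorem \ref{wald}}

We begin with an upper bound on power, which uses the augmentation device in Corollary 3.1(ii) of \citet{armstrong}.

\begin{lemma}\label{dominate}
Let Assumption \ref{testassump} hold. Let $\Gamma:\R^d\to H$ be linear with $\dot\tau(\Gamma\theta)=\theta$, and let $J$ be positive semidefinite. Consider the condition
\begin{equation}\label{domcond}
Q_p(\Gamma\theta)\le\theta'J\theta\quad\text{for all }\theta.
\end{equation}
\begin{itemize}
\item[(a)] Suppose that the design is iid and its allocation satisfies (\ref{domcond}), or that the designs are feasible and every $p\in\cP_0$ satisfies (\ref{domcond}). Then, for any tests $\phi_n$, the functions $\theta\mapsto E_{n,\Gamma\theta}\phi_n$ converge along a subsequence to the power function of a test in the model $N(J\theta,J)$.
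\item[(b)] If $p^*$ is a common Neyman allocation, there is a $\Gamma$ for which every $p\in\cP_0$ satisfies (\ref{domcond}) with $J=V_{p^*}^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Define $S_n$ and $I_n$ as in the proof of Theorem \ref{main}, with $\Gamma\theta$ in place of $h_\theta$. Along a subsequence, $(\phi_n,S_n,I_n)$ converges in law under $P$ to some $(\phi,S,I)$. Step 1 of that proof shows that $I\le J$ almost surely. By Lemma \ref{expansion} and Le Cam's lemmas, $E\Lambda_\theta(S,I)=1$ and $E_{n,\Gamma\theta}\phi_n\to E[\phi\Lambda_\theta(S,I)]$. Let $\tilde S=S+(J-I)^{1/2}Z$, where $Z$ is an independent standard normal vector. Then
\[
E[\Lambda_\theta(\tilde S,J)\mid\phi,S,I]=\Lambda_\theta(S,I).
\]
Taking expectations shows that $\tilde S\sim N(0,J)$. It also follows that the limiting power is $E[\phi\Lambda_\theta(\tilde S,J)]$. This is the power of the test $E[\phi\mid\tilde S]$ in the model $N(J\theta,J)$.

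(b) Note that $v_{p^*}\le v_{p_0}$ is finite, so $\psi_w=0$ almost surely where $p^*(X,w)=0$. The expectations below exclude that set. For $p\in\cP_0$ and $0<t\le1/2$, let $p_t=p^*+t(p-p^*)$. Then
\[
0\ge\frac{v_{p^*}(a)-v_{p_t}(a)}t=\sum_wE\frac{(a'\psi_w)^2(p-p^*)}{p^*p_t}.
\]
The integrand is at least $-2(a'\psi_w)^2/p^*$, which is integrable. Let $s_a=(a'\psi_X,\{a'\psi_w/p^*\})$. Fatou's lemma as $t\downarrow0$ gives $Q_p(s_a)\le a'V_{p^*}a$. The choice $p=p_0$ shows that $s_a\in H$. Since $\dot\tau(s_a)=V_{p^*}a$, we can take $\Gamma\theta=s_a$ with $a=V_{p^*}^{-1}\theta$.
\end{proof}

The converse in Theorem \ref{wald} follows. If $p$ is a common Neyman allocation, Lemma \ref{dominate} makes $\tilde B$ the power function of a test in the model $N(\theta,V_p)$. By the Neyman--Pearson lemma, the Wald test maximizes, among tests of its size, the average power when $V_p^{-1/2}\theta$ is uniform on any sphere about zero. It cannot be beaten at every point of such a sphere.

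We now prove the main claim.

\emph{Step 1: a better allocation for one direction.}
After a linear transformation of $\tau$, assume $V_p=\Id$. There are $q\in\cP_0$ and a unit vector $a$ with $v_q(a)<1$. Replace $q$ by $(p+q)/2$. This preserves the inequality, by convexity, and ensures that $v_q\le2v_p$ is finite. Put $J=V_q^{-1}$ and $D=J-\Id$. By the Cauchy--Schwarz inequality, $(a'Ja)(a'V_qa)\ge1$, so $a'Da>0$.

Let $A=\{g\le1\}$. Its boundary $\partial A$ is smooth and compact, with surface measure $\sigma$ and outer unit normal $\nu=\nu(x)$. The function $\nu$ is odd and $\nu'x>0$. At a maximizer $x_0$ of $a'x$ over $A$, we have $\nu(x_0)=a$. Choose a smooth, even, compactly supported $\delta:\R^d\to[0,1]$ such that $\delta(x_0)>0$ and $\nu'D\nu>0$ on $\partial A\cap\operatorname{supp}\delta$.

\emph{Step 2: the design.}
Let $0<\eps\le1/4$. Assign the first $\lfloor(1-\eps)n\rfloor$ units by the iid design $p$, and let $Z_{1,n}$ be $n^{-1/2}$ times their sum of $\psi_i^p$. With probability $\delta(Z_{1,n})$, assign the remaining units by the iid design $q$, and let $Z_{2,n}$ be $n^{-1/2}$ times their sum of $J\psi_i^q$. Otherwise continue with $p$, and let $Z_{2,n}$ be $n^{-1/2}$ times their sum of $\psi_i^p$. Since $p,q\in\cP_0$, this design is feasible by the law of large numbers.

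Apply the central limit theorem and Le Cam's third lemma to each wave. Under $P_{n,h}$, the pair $(Z_{1,n},Z_{2,n})$ converges in law to $(Z_1,Z_2)$, where $Z_1\sim N((1-\eps)\theta,(1-\eps)\Id)$ and
\[
Z_2\mid Z_1\ \sim\ \delta(Z_1)\,N(\eps J\theta,\eps J)+\{1-\delta(Z_1)\}\,N(\eps\theta,\eps\,\Id).
\]
This law depends on $h$ only through $\theta=\dot\tau(h)$.

\emph{Step 3: the density of $Z_1+Z_2$.}
Let $f_\theta$ be the $N(\theta,\Id)$ density, and let $u_{\eps,\theta}$ be $\delta$ times the density of $Z_1$. With $Z$ standard normal, the density of $Z_1+Z_2$ at $x$ is
\[
f_\theta(x)+E\big[u_{\eps,\theta}(x-\eps J\theta-\sqrt\eps J^{1/2}Z)-u_{\eps,\theta}(x-\eps\theta-\sqrt\eps Z)\big].
\]
Since $\delta$ is smooth and compactly supported, the expectation is a smooth function of $(\sqrt\eps,\theta)$. Each of its derivatives is bounded uniformly over $x$, $\eps\le1/4$ and $|\theta|\le K$. A Taylor expansion in $\sqrt\eps$ shows that the expectation equals
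\[
\eps\,\dv\big\{\tfrac12D\nabla(\delta f_\theta)-\delta f_\theta D\theta\big\}+O(\eps^{3/2}).
\]
Here and below, remainder bounds are uniform over $|\theta|\le K$ and also hold for the first two derivatives in $\theta$. Let $\omega=\delta f_0$. Since $f_\theta(x)=e^{\theta'x-|\theta|^2/2}f_0(x)$, the density is
\begin{equation}\label{density}
f_\theta(x)+\frac\eps2\,e^{-|\theta|^2/2}\dv\big\{e^{\theta'x}(D\nabla\omega-\omega D\theta)\big\}+O(\eps^{3/2}).
\end{equation}

\emph{Step 4: the acceptance region.}
For a smooth even function $\zeta$ on $\partial A$, a number $t\in[-1,1]$ and small $\eps$, let
\[
A_{\eps,t}=\{sx:\ x\in\partial A,\ 0\le s\le1+\eps(\zeta(x)+t)\}.
\]
The test rejects when $Z_{1,n}+Z_{2,n}\notin A_{\eps,t}$. The boundary of this set is null, so the limiting power is $\tilde B(\theta)=\Pr(Z_1+Z_2\notin A_{\eps,t})$.

In the coordinates $(s,x)$, Lebesgue measure is $s^{d-1}\nu'x\,ds\,d\sigma(x)$. Integrate (\ref{density}) over $A_{\eps,t}$. For the divergence term, replacing $A_{\eps,t}$ by $A$ costs $O(\eps^2)$, and the divergence theorem then applies. Uniformly in $t$, this gives
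\begin{equation}\label{gain}
\tilde B(\theta)-B(\theta)=\eps e^{-|\theta|^2/2}\int_{\partial A}e^{\theta'x}\Big\{\tfrac12\omega\,\nu'D\theta-\tfrac12\nu'D\nabla\omega-(\zeta+t)f_0\,\nu'x\Big\}d\sigma+O(\eps^{3/2}).
\end{equation}

On $\partial A$, decompose
\[
\tfrac12\omega D\nu=\lambda x+\eta,\qquad\lambda=\frac{\omega\,\nu'D\nu}{2\,\nu'x}.
\]
The function $\lambda$ is even and nonnegative, with $\lambda(x_0)>0$. The vector field $\eta$ is odd, and it is tangent to $\partial A$ because $\nu'\eta=0$. Integration by parts on $\partial A$ gives
\[
\int_{\partial A}e^{\theta'x}\eta'\theta\,d\sigma=-\int_{\partial A}e^{\theta'x}\dv_{\partial A}\eta\,d\sigma.
\]
(If $d=1$, then $\eta=0$.) Choose
\[
\zeta=-\frac{\dv_{\partial A}\eta+\frac12\nu'D\nabla\omega}{f_0\,\nu'x}.
\]
This is smooth and even, and does not depend on $\theta$, $\eps$ or $K$. By symmetry, (\ref{gain}) becomes
\[
\tilde B(\theta)-B(\theta)=\eps e^{-|\theta|^2/2}\int_{\partial A}\big\{\lambda\,\theta'x\sinh(\theta'x)-tf_0\,\nu'x\cosh(\theta'x)\big\}d\sigma+O(\eps^{3/2}).
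\]

\emph{Step 5: exact size and higher power.}
At $\theta=0$, the difference is continuous in $t$ and equals $-C\eps t+O(\eps^{3/2})$, with $C>0$. For small $\eps$, we can therefore choose $t=O(\sqrt\eps)$ so that $\tilde B(0)=B(0)$. With this choice,
\[
\tilde B(\theta)-B(\theta)=\eps e^{-|\theta|^2/2}\int_{\partial A}\lambda\,\theta'x\sinh(\theta'x)\,d\sigma+R_\eps(\theta),
\]
where the second derivatives of $R_\eps$ are $O(\eps^{3/2})$. The function $R_\eps$ vanishes at zero, and it is even because $\delta$ and $\zeta$ are even. Hence $|R_\eps(\theta)|\le C'\eps^{3/2}|\theta|^2$ for $|\theta|\le K$.

The set $\{\lambda>0\}$ is nonempty and relatively open in $\partial A$, so it spans $\R^d$. Since $y\sinh y\ge y^2$, the integral is at least a positive multiple of $|\theta|^2$. Thus there is a $\kappa>0$ such that, for all small $\eps$,
\begin{equation}\label{quadgain}
\tilde B(\theta)\ge B(\theta)+\kappa\eps|\theta|^2\quad\text{for }|\theta|\le K.
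\end{equation}

\subsection{Proof of Theorem \ref{maximin}}

Let $\beta(J)$ be the maximin power of level $\alpha$ tests of $\theta=0$ against $|\theta|_*\ge1$ in the model $N(J^{1/2}\theta,\Id)$. By sufficiency, this model is equivalent to $N(J\theta,J)$. We have $\beta(J)=\alpha$ for singular $J$, and $\alpha<\beta(J)<1$ otherwise. The function $\beta$ is nondecreasing, since a model with less information can be obtained by a linear map and added noise. It is also upper semicontinuous. Indeed, if $J_m\to J$, any sequence of tests has a weak* convergent subsequence, and the densities converge in $L^1$, so the power functions converge along that subsequence.

\emph{Step 1: the best iid design.}
Define $J_p$ by $\theta'J_p\theta=\inf\{Q_p(h):\dot\tau(h)=\theta\}$. By (\ref{vp}), $J_p=V_p^{-1}$ if $v_p$ is finite, and $J_p$ is singular otherwise. For $\eps>0$, the minimizer $\Gamma\theta$ of $Q_p(h)+\eps\|h\|^2$ subject to $\dot\tau(h)=\theta$ is linear in $\theta$. The minimum is a quadratic form $\theta'J_{p,\eps}\theta$, and $J_{p,\eps}\downarrow J_p$ as $\eps\downarrow0$. By Lemma \ref{dominate}(a) and upper semicontinuity, guaranteed power under the iid design $p$ is at most $\beta(J_p)$.

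The supremum $\beta^*$ of $\beta(J_p)$ over $\cP_0$ is attained. To see this, take a maximizing sequence $p_m$. The matrices $J_{p_m}$ are bounded, so we may assume $p_m\to p\in\cP_0$ and $J_{p_m}\to J$. Whenever $\dot\tau(h)=\theta$, we have $\theta'J\theta\le\lim_mQ_{p_m}(h)=Q_p(h)$. Thus $J\le J_p$ and $\beta^*\le\beta(J)\le\beta(J_p)$. Since $\beta^*\ge\beta(J_{p_0})>\alpha$, the matrix $J_p$ is nonsingular. Fix this $p$, and change coordinates so that $V_p=\Id$.

\emph{Step 2: the maximin test.}
Consider the game in which one player picks a level $\alpha$ test in the model $N(\theta,\Id)$, the other picks a prior on $\{|\theta|_*=1\}$, and the payoff is average power. Both strategy sets are convex and weak* compact, and the payoff is bilinear and separately continuous. So there is a saddle point. The least favorable priors form a convex set that is invariant under reflection, so we may take the prior $\Pi$ to be symmetric. The likelihood ratio is then
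\[
F(x)=\int\cosh(\theta'x)e^{-|\theta|^2/2}\,d\Pi(\theta).
\]
This function is even, convex, real analytic and nonconstant. In particular, its level sets are null. By the Neyman--Pearson lemma, the saddle point test agrees almost everywhere with the test that accepts on $A=\{F\le k\}$, where $k>F(0)$ is chosen to give size $\alpha$. By Anderson's theorem, its power is nondecreasing along rays. It is therefore maximin against $|\theta|_*\ge1$, with guaranteed power $\beta^*$.

The set $A$ is closed, convex and symmetric. If it were unbounded, it would be invariant under translation along some line through zero. The power on that line would be $\alpha$, contradicting $\beta^*>\alpha$. So $A$ is the unit ball of a norm $g$. On $\partial A$, convexity gives $x'\nabla F(x)\ge k-F(0)>0$. By the implicit function theorem, $g$ is smooth away from zero. The test of Section \ref{tests} based on this $g$ and $p$ has guaranteed power $\beta^*$. Together with Step 1, this shows that $\beta_{\rm iid}=\beta^*$.

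\emph{Step 3: the two cases.}
If a common Neyman allocation $p^*$ exists, Lemma \ref{dominate} gives $\beta_{\rm all}\le\beta(V_{p^*}^{-1})\le\beta_{\rm iid}$. The reverse inequality is immediate.

If none exists, apply the construction in the proof of Theorem \ref{wald} to $p$ and $g$. For small $\eps$, we have $A_{\eps,t}\subset2A$, and so
\[
1-\tilde B(\theta)\le\Pr(Z_1\in\operatorname{supp}\delta)+\Pr\{N(\theta,\Id)\in2A\}.
\]
The right side tends to zero as $|\theta|\to\infty$, uniformly over $\eps\le1/4$. Choose $K$ so that it is at most $(1-\beta^*)/2$ for $|\theta|>K$. Then choose $\eps$ small enough for (\ref{quadgain}) to hold. The resulting test has level $\alpha$, and $\inf_{|\theta|_*\ge1}\tilde B(\theta)>\beta^*$.

\subsection{Proof of Theorem \ref{sharp}}

\emph{Part (i).}
For $p\in\cP$ and $t\in(0,1)$, let $p^t=(1-t)p+tp_0$. Then $Q_{p^t}(h)\ge(1-t)\{Q_p(h)+\eps\|h\|^2\}$ for some $\eps>0$. So $v_{p^t}$ is finite and
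\begin{equation}\label{mix}
\rho(p^t)\le EL\big((1-t)^{-1/2}G_{p,\eps}\big)\le\rho(p)+o(1)\quad\text{as }t\downarrow0,
\end{equation}
uniformly in $p$. The last step holds because $L$ is bounded and $N(0,\Id/(1-t))$ tends to $N(0,\Id)$ in total variation.

Under the iid design $p^t$, the score of one observation is $\ell_h=h_X+\sum_w\ind\{W=w\}h_w$, and $E\ell_h^2=Q_{p^t}(h)$. The Riesz representation theorem gives a mean zero vector $\psi$ with $E\psi\ell_h=\dot\tau(h)$ and $E(a'\psi)^2=v_{p^t}(a)$. By Le Cam's third lemma, the estimator $\tau(P)+n^{-1}\sum_i\psi_i$ has limiting risk $\rho(p^t)$ under every $P_{n,h}$.

For the first bound, take $p$ to minimize $\rho$ over $\cP_0$ and take $t$ small. For the second, draw $p$ from an optimal lottery and use $p^t$. The lottery may be taken to have finite support, because the mean of the bounded random vector $(\rho(p),p[r])$ lies in the convex hull of its range.

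\emph{Part (ii).}
Let $m=\lceil\sqrt n\rceil$. Take increasing finite partitions of the covariate space that generate its $\sigma$-field, where the $m$th has at most $\sqrt m$ cells. As a pilot, assign the first $m$ units uniformly at random over $\cW$.

We work under $P_{n,h}$. Let $\mu_w(x)$ and $\Sigma_w(x)$ be the mean and covariance of $\tilde Y(w)$ given that $X$ is in the cell of $x$. For $p$ constant on cells, let
\[
V_p^{(n)}=\var_{n,h}\Big(\sum_w\mu_w(X)\Big)+\sum_wE_{n,h}\frac{\Sigma_w(X)}{p(X,w)}.
\]
Estimate the cell probabilities, $\mu_w$, $\Sigma_w$ and the cell means of $r$ by their pilot analogues, using zero for empty cells. All variables are bounded and there are at most $\sqrt m$ cells, so each of these estimates has expected $L^1$ error $O(m^{-1/4})$. Uniformly over cellwise constant allocations $p\ge m^{-1/8}$, the plug-in estimate $\hat V_p$ is thus within $O_P(m^{-1/8})$ of $V_p^{(n)}$, and the estimated cost is within $o_P(1)$ of the true cost.

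Let $\hat p$ be a measurable minimizer of $EL(N(0,\hat V_p))$ over those allocations whose estimated cost is at most $c$. This compact set is nonempty for large $n$, because $c>0$. Assign the remaining units by the iid design $\hat p$. The pilot has negligible cost, so the design is feasible. Let
\[
\hat\tau_n=\frac1{n-m}\sum_{i>m}\sum_w\Big[\hat\mu_w(X_i)+\frac{\ind\{W_{n,i}=w\}}{\hat p(X_i,w)}\{\tilde Y_i(w)-\hat\mu_w(X_i)\}\Big].
\]
Given the pilot, the summands are iid with mean $\tau(P_{n,h})$ and are $O(m^{1/8})$. With $\mu_w$ in place of $\hat\mu_w$, their covariance would be $V_{\hat p}^{(n)}$. Using $\hat\mu_w$ adds the uncorrelated term $\sum_w(\ind\{W_{n,i}=w\}/\hat p-1)(\mu_w-\hat\mu_w)$, whose conditional second moment is $O_P(m^{-1/8})$. The covariance is therefore $\hat V_{\hat p}+o_P(1)$.

For smooth functions with bounded derivatives, Lindeberg's replacement argument gives a normal approximation with error $O(m^{3/8}n^{-1/2})=o(1)$. Such functions approximate $L$ uniformly, and $EL(N(0,V))$ is uniformly continuous in $V$. Hence the conditional risk is $EL(N(0,\hat V_{\hat p}))+o_P(1)$.

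Now fix an allocation $p$ that is bounded away from zero and has $p[r]<c$, and let $p_m$ be its cell average under $P$. The law of one unit under $P_{n,h}$ tends to its law under $P$ in total variation. Together with martingale convergence, this shows that $V_{p_m}^{(n)}$ tends to the covariance of $G_p$, and that the cost of $p_m$ tends to $p[r]$. With probability tending to one, $p_m$ is therefore among the allocations over which $\hat p$ minimizes. Since $L$ is bounded, the limit superior of the risk is at most $\rho(p)$. Finally, (\ref{mix}) with $p_0$ a small positive constant shows that the infimum of $\rho(p)$ over such $p$ is $\min_{\cP_0}\rho$.

\end{document}
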